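\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vep}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\def\wh{\widehat}
\def\wt{\widetilde}

\title{Curve linear regression with finitely many singular scores:\\ reduction and exact prediction rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cho, Goude, Brossat and Yao showed that a curve linear regression of correlation dimension $r$ is equivalent to $r$ scalar regressions, each with infinitely many regressors. We prove a finite version of this theorem, in which the regressors are the first $K$ estimated singular scores. Although all but $r$ of the estimated singular functions are generated by noise, they approximate the regressor curve as well as its first $K$ principal components, up to a constant, when its eigenvalues decay polynomially. We then determine the exact order of the prediction risk at each non-degenerate regression operator: it is the ridge bias at the $K$-th eigenvalue plus $K/n$. Hence the method is minimax optimal up to a certain smoothness and saturates beyond it. A simple change of the regressors removes the saturation. The results need no gaps between eigenvalues and allow lagged responses as regressors.
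\end{abstract}

\section{Introduction}

Forecasting one curve from another, such as tomorrow's electricity load from today's, requires dimension reduction. Cho et al.\ (2013) based this reduction on the singular value decomposition (SVD) of the cross-covariance between the response $Y_i$ and the regressor $X_i$. Let $\xi_{ij}$ and $\eta_{ik}$ be the scores of the two curves on the singular functions. If the cross-covariance has rank $r$, their Theorem 1 rewrites the curve regression as
\begin{equation}\label{old}
\xi_{ij}=\sum_{k=1}^\infty\beta_{jk}\eta_{ik}+\vep_{ij}\quad(j\le r),\qquad \xi_{ij}=\vep_{ij}\quad(j>r).
\end{equation}
To fit (\ref{old}), they estimate the singular functions and keep the first $K$ regressors. Their illustration has $\wh r=4$ and $K=10$.

The theorem does not justify this step. For $k>r$, the population singular functions form an arbitrary basis of a null space, and any finite number of them may be chosen to be useless for prediction. Their sample versions are determined by noise. Yet the first $r$ regressors alone are in general not enough.

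We show that the noise itself makes the truncation work. The noise part of the sample cross-covariance is a sum of regressor curves with random weights, so its leading singular functions lie near the directions in which $X_i$ varies most. This leads to three results.
\begin{itemize}
\item[(i)] The infinite system (\ref{old}) can be replaced by a finite system in the estimated scores, with an explicit bound on the remainder (Theorem \ref{t1}).
\item[(ii)] The prediction risk of the fitted system has matching upper and lower bounds at each non-degenerate regression operator (Theorem \ref{t2}).
\item[(iii)] Applying a power of the sample covariance to the singular functions gives the minimax rate up to any prescribed smoothness (Theorem \ref{t3}), and $K$ can be selected from the data (Proposition \ref{p2}).
\end{itemize}

Earlier work on singular components includes Yang et al.\ (2011), who studied their estimation. Xu et al.\ (2020) built predictive sets on (\ref{old}), assuming that each equation has finitely many regressors. We know of no consistency result or risk bound for the SVD predictor without such an assumption. Prediction theory is available for other estimators: see Crambes and Mas (2013), Imaizumi and Kato (2018) and Seo (2024) for principal components, Mas and Roche (2026) for ridge estimation of curve autoregressions, and Delaigle and Hall (2012) and Babii et al.\ (2024) for partial least squares, which uses a Krylov space instead of singular functions. The minimax exponents appearing below are known (Caponnetto and De Vito, 2007). What is new is the finite reduction and the exact behaviour of the SVD predictor.

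The closest idea is the randomised range finder of Halko et al.\ (2011), extended to correlated test functions by Boull\'e and Townsend (2022). Thanei et al.\ (2017) and Slawski (2017) related regression on random projections to ridge and principal component regression. In those works the random matrix is generated independently of the data. Here it has an unknown covariance, it is mixed with the signal and truncated by an SVD, and it is the very noise to which least squares is afterwards fitted. It also drives the future regressors in an autoregression.

Section \ref{s2} presents the reduction, Section \ref{s3} treats prediction, and Section \ref{s4} concludes. The proofs are in the Appendix.

\section{Reduction to a finite system}\label{s2}

\subsection{Model and conditions}

Let $Y_i\in\mathcal L_2(\mathcal I_1)$ and $X_i\in\mathcal L_2(\mathcal I_2)$ have mean zero and satisfy
\[
Y_i=BX_i+\vep_i,\qquad i=1,\dots,n,
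\]
where $B$ is a Hilbert--Schmidt operator. Write $(y\otimes x)v=\ip xv y$, and let $\|\cdot\|$ and $\|\cdot\|_\HS$ be the operator and Hilbert--Schmidt norms. Put $C=\E(X_i\otimes X_i)$ and $D=\E(\vep_i\otimes\vep_i)$. We take $C$ to be injective, with eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ and eigenfunctions $e_k$. The cross-covariance is
\[
\Sigma=BC=\sum_{j=1}^r\sqrt{\lambda_j}\,\varphi_j\otimes\psi_j,\qquad\lambda_1\ge\dots\ge\lambda_r>0,
\]
with correlation dimension $1\le r<\infty$. Let $\Phi$ and $\Psi$ be the spans of these $\varphi_j$ and $\psi_j$, with orthogonal projections $P_\Phi$ and $P_\Psi$. Then $\ran B=\Phi$ and $\Psi=CB^*\Phi$. Let $d_1\ge d_2\ge\cdots$ be the eigenvalues of $(I-P_\Phi)D(I-P_\Phi)$, the covariance of the part of the response that is pure noise.

Define
\[
\wh C=\frac1n\sum_iX_i\otimes X_i,\qquad N=\frac1n\sum_i\vep_i\otimes X_i,\qquad\wh\Sigma=\frac1n\sum_iY_i\otimes X_i=B\wh C+N.
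\]
The SVD of $\wh\Sigma$ gives $(\wh\lambda_j,\wh\varphi_j,\wh\psi_j)$, where the singular functions are completed to orthonormal bases. We use the following conditions.
\begin{itemize}
\item[(A1)] The sequence $\{(X_i,\vep_i)\}$ is strictly stationary and ergodic, with finite second moments. For some filtration, $X_i$ is $\cF_{i-1}$-measurable, $\vep_i$ is $\cF_i$-measurable, $\E(\vep_i|\cF_{i-1})=0$ and $\E(\vep_i\otimes\vep_i|\cF_{i-1})=D$.
\item[(A2)] For some $L\ge1$, all curves $x,v,w$ and all $n\ge1$,
\[
\E(e^{\ip x{\vep_i}}|\cF_{i-1})\le e^{L\ip x{Dx}/2},\qquad\var\ip v{\wh Cw}\le\frac Ln\ip v{Cv}\ip w{Cw}.
\]
\end{itemize}
Condition (A1) is stronger than the uncorrelatedness assumed by Cho et al.\ (2013), but it allows $X_i=Y_{i-1}$, which their theorem excludes. The variance bound in (A2) holds if the projections of $X_i$ have uniformly bounded kurtosis and $\{X_i\}$ is $\psi$-mixing with summable coefficients. It also holds for a Gaussian autoregression with $\|B\|<1$. In that case $BCB^*\le C$ implies $\Phi\subset\ran C^{1/2}$, so the correlations between projections decay uniformly at a geometric rate.

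\subsection{Dimension reduction with estimated singular functions}

For $\kappa>0$, let $H_\kappa=BC(C+\kappa)^{-1}$ be the population ridge coefficient. Its squared bias is
\[
b^2(\kappa)=\|(B-H_\kappa)C^{1/2}\|_\HS^2=\sum_k\frac{\kappa^2\mu_k}{(\mu_k+\kappa)^2}\|Be_k\|^2\le\frac\kappa4\|B\|_\HS^2 .
\]
For a new observation $(Y,X,\vep)$, independent of the sample, put $\wh\xi_j=\ip Y{\wh\varphi_j}$, $\wh\eta_k=\ip X{\wh\psi_k}$ and $\wh\vep_j=\ip\vep{\wh\varphi_j}$.

\begin{thm}\label{t1}
Let (A1) hold, $K\ge2r$ and $d_K>0$. For a constant $c_0$, put $\kappa_K=c_0K^{-1}\sum_{j>K/c_0}\mu_j$, and let $\mathcal E_K$ be the event that
\begin{equation}\label{main}
\ip v{Cv}\le\kappa_K\|v\|^2\qquad\text{for all }v\perp\wh\psi_1,\dots,\wh\psi_K.
\end{equation}
\begin{itemize}
\item[(i)] For an absolute constant $c_0$, we have $\liminf_{n\to\infty}P(\mathcal E_K)\ge1-c_0e^{-K/c_0}$.
\item[(ii)] Under (A2), for a constant $c_0$ depending only on $L$, we have $P(\mathcal E_K)\ge1-c_0(e^{-K/c_0}+K^2/n)$ for all $n$.
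\item[(iii)] On $\mathcal E_K$, for every $q\ge r$, there are coefficients $\beta_{jk}$ depending on the sample such that
\begin{equation}\label{new}
\wh\xi_j=\sum_{k=1}^K\beta_{jk}\wh\eta_k+\rho_j+\wh\vep_j\quad(j\le q),\qquad\wh\xi_j=\rho_j+\wh\vep_j\quad(j>q),
\end{equation}
where
\[
\sum_{j\ge1}\E(\rho_j^2\,|\,\text{sample})\le4b^2(\kappa_K)+4\lambda_r^{-1}\|BC^{1/2}\|_\HS^2\,\|\wh\Sigma-\Sigma\|^2.
\]
\end{itemize}
\end{thm}

We make four comments.
\begin{itemize}
\item[(a)] If $D$ has infinite rank, the remainder in (\ref{new}) tends to zero in probability as $n\to\infty$ and then $K\to\infty$. This needs only second moments, and no smoothness of $B$ or decay rate of the $\mu_k$. Under (A2), the term involving $\wh\Sigma-\Sigma$ is $O_p(1/n)$.
\item[(b)] No choice of $K$ functions satisfies (\ref{main}) with a constant below $\mu_{K+1}$, by the min--max principle. If $\mu_k\asymp k^{-\alpha}$, then $\kappa_K\asymp\mu_{K+1}$, so the estimated singular functions are optimal up to a constant factor.
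\item[(c)] Parts (i) and (ii) involve neither the size of $B$ nor the size or decay of the $d_j$. Arbitrarily small noise suffices.
\item[(d)] Some noise outside $\Phi$ is necessary. If $d_1=0$, then $\wh\Sigma$ has rank at most $r$ and determines only an estimate of $\Psi$. Regression on $\Psi$ is exact if and only if $B^*\Phi=\Psi$, that is, $C\Psi=\Psi$. This invariance underlies Remark (c) of Cho et al.\ (2013), and is familiar from envelope models (Cook et al., 2013).
\end{itemize}

\section{Prediction}\label{s3}

\subsection{The exact order of the risk}

Let $\wh B_K$ be the operator obtained by regressing $\ip{Y_i}{\wh\varphi_j}$, $j\le q$, on $\ip{X_i}{\wh\psi_k}$, $k\le K$, by ordinary least squares on the same sample. This is the predictor of Cho et al.\ (2013) for centred curves. The integer $q$ may depend on the data, provided that $P(r\le q\le\bar q)\to1$ for a fixed $\bar q$. Any consistent estimator of $r$ will do. The excess prediction risk is
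\[
\cR(\wh B)=\E\{\|(\wh B-B)X\|^2\,|\,\text{sample}\}=\|(\wh B-B)C^{1/2}\|_\HS^2.
\]
Put $t_m=\sum_j\min(d_j,d_m)$. We need two further conditions, the second only for lower bounds.
\begin{itemize}
\item[(A3)] $\mu_k\asymp k^{-\alpha}$ for some $\alpha>1$, and $D$ has infinite rank.
\item[(A4)] $C\Psi\ne\Psi$, $D$ does not vanish on $\Phi$, and $\lim_{J\to\infty}\limsup_{m\to\infty}t_{Jm}/t_m=0$.
\end{itemize}
The last requirement holds if the $j$-th eigenvalue of $D$ is of order $j^{-\gamma}$ or $e^{-\gamma j}$. Throughout, $K_-\le K_+$ are non-random integers with $K_-\to\infty$ and $K_+=o(\sqrt n)$.

\begin{thm}\label{t2}
Let (A1)--(A3) hold. There is a constant $c$ such that, with probability tending to one,
\[
\cR(\wh B_K)\le c\{b^2(\mu_K)+K/n\}\qquad\text{for all }K_-\le K\le K_+.
\]
If (A4) also holds, there is a constant $c'>0$ such that, with probability tending to one,
\[
\cR(\wh B_K)\ge c'\{b^2(\mu_K)+K/n\}\qquad\text{for all }K_-\le K\le K_+.
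\]
The upper bound is uniform over models that share $L$, $r$, $\bar q$, the constants in (A3), upper bounds on $\|B\|_\HS$ and $\tr D$, and a positive lower bound on $\lambda_r$, provided that the condition on $q$ holds uniformly.
\end{thm}

Although it contains no penalty, the SVD predictor therefore has the bias and variance orders of ridge regression with penalty $\mu_K$. The lower bound holds at the given $B$, rather than only in a worst case. Since $b(\kappa)/\kappa$ is bounded away from zero as $\kappa\to0$, it has the following consequence.

\begin{cor}\label{c1}
Let (A1)--(A4) hold. For fixed $K$, the risk $\cR(\wh B_K)$ is bounded away from zero in probability. Moreover, for some $c'>0$, with probability tending to one,
\[
\min_{1\le K\le K_+}\cR(\wh B_K)\ge c'n^{-2\alpha/(2\alpha+1)}.
\]
\end{cor}

\subsection{Optimal rates and the choice of $K$}

The limit in Corollary \ref{c1} applies however smooth $B$ is. It can be lifted by the power iteration familiar from randomised SVD. For an integer $p\ge0$, define $\wh B_K^{(p)}$ in the same way as $\wh B_K$, but with regressors $\ip{X_i}{\wh C^p\wh\psi_k}$, $k\le K$. Thus $\wh B_K^{(0)}=\wh B_K$.

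\begin{thm}\label{t3}
Let (A1)--(A3) hold, and let $B=WC^s$ with $\|W\|_\HS\le R$ and $0\le s\le p+1/2$. With probability tending to one,
\[
\cR(\wh B_K^{(p)})\le c(\mu_K^{1+2s}+K/n)\qquad\text{for all }K_-\le K\le K_+.
\]
For fixed $p,s,R$, the bound is uniform in the sense of Theorem \ref{t2}. In particular, $K\asymp n^{1/\{\alpha(1+2s)+1\}}$ gives the rate
\[
\omega_n=n^{-\alpha(1+2s)/\{\alpha(1+2s)+1\}}.
\]
\end{thm}

The usual lower bound argument shows that finite correlation dimension does not permit a faster rate.

\begin{prop}\label{p1}
Let $X_i$ and $\vep_i$ be mutually independent Gaussian curves whose covariances satisfy (A3). Let $\mathcal B$ be the class of rank $r$ operators $WC^s$ with $\|W\|_\HS\le R$ and $\lambda_r\ge\lambda_*$, where $\lambda_*>0$ is small enough. Then, for some $c'>0$,
\[
\liminf_{n\to\infty}\inf_{\wh B}\sup_{B\in\mathcal B}P\{\cR(\wh B)\ge c'\omega_n\}>0.
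\]
\end{prop}

Consequently the original predictor, with $K=o(\sqrt n)$, can attain the minimax rate for $s\le1/2$, and under (A4) it cannot for $s>1/2$. To choose $K$, let $\wh K$ minimise
\[
IC(K)=\frac1n\sum_i\|Y_i-\wh B_K^{(p)}X_i\|^2+\frac{\tau K}n,\qquad K_-\le K\le K_+ .
\]

\begin{prop}\label{p2}
Put $\Delta_K=b^2(\mu_K)$ in the setting of Theorem \ref{t2} with $p=0$, or $\Delta_K=\mu_K^{1+2s}$ in that of Theorem \ref{t3}. There are constants $c,\tau_0$ such that, for $\tau\ge\tau_0$, with probability tending to one,
\[
\cR(\wh B^{(p)}_{\wh K})\le c\tau\min_{K_-\le K\le K_+}(\Delta_K+K/n).
\]
\end{prop}

With $K_-\asymp\log n$ and $K_+\asymp\sqrt n/\log n$, this gives the rate $\omega_n$ without knowledge of $\alpha$ or $s$. The constant $\tau_0$ depends on the model. Letting $\tau\to\infty$ avoids this dependence at the cost of an arbitrarily slowly growing factor.

\subsection{An illustration}

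Let the $X_i$ be independent Brownian motions, so that $\alpha=2$, and let the errors be independent Brownian motions too. Take $B=\varphi\otimes(e_1+e_2)$. Then $r=1$ and $\psi_1\propto\mu_1e_1+\mu_2e_2$, which is not an eigenfunction of $C$, and (A1)--(A4) hold.

The system (\ref{old}) has a single non-trivial equation, yet no fixed number of estimated scores gives a consistent predictor. By Theorem \ref{t2}, the risk is of exact order $K^{-4}+K/n$. Its smallest order is $n^{-4/5}$, attained with $K\asymp n^{1/5}$ scores, of which all but one come from noise. With $p=1$, Theorem \ref{t3} gives the faster rate $n^{-8/9}$.

\section{Conclusions}\label{s4}

The SVD reduction of a curve regression remains valid with finitely many estimated scores, provided that their number grows and the response has enough noise directions. The correlation dimension determines the number of equations, while the number of regressors acts as a ridge penalty. We have assumed known means and a finite correlation dimension. Our risk bounds hold in probability, for $K=o(\sqrt n)$, and their constants are not sharp. Infinite correlation dimension is a natural next problem, since the signal then competes with the noise for all the leading singular directions.

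\appendix
\section{Proofs}

Write $\|v\|_C=\|C^{1/2}v\|$, and define $\|v\|_{\wh C}$ likewise. Let $P_k$ project onto the span of $e_1,\dots,e_k$. Let $V$ project onto the span of $\wh\psi_1,\dots,\wh\psi_K$, and $U$ onto that of $\wh\varphi_1,\dots,\wh\varphi_q$. The constant $c$ may change between occurrences.

For non-random bounded operators $\Lambda_1,\Lambda_2$, expansion in orthonormal bases gives
\begin{align}
\E\|\Lambda_1N\Lambda_2^*\|_\HS^2&=n^{-1}\tr(\Lambda_1D\Lambda_1^*)\tr(\Lambda_2C\Lambda_2^*),\label{m1}\\
\E\|\Lambda_1(\wh C-C)\Lambda_2^*\|_\HS^2&\le Ln^{-1}\tr(\Lambda_1C\Lambda_1^*)\tr(\Lambda_2C\Lambda_2^*),\label{m2}\\
\var\tr(\Lambda_2\wh C\Lambda_2^*)&\le Ln^{-1}\{\tr(\Lambda_2C\Lambda_2^*)\}^2.\label{m3}
\end{align}
The first uses (A1) only, and the other two use (A2).

\subsection{Singular values of the noise term}

The first lemma combines the martingale expansion of a squared norm, as in Oliveira (2016), with a recursion for quadratic forms in the manner of Lai and Wei (1982).

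\begin{lem}\label{l1}
Let $Z_i$ be adapted vectors in a separable Hilbert space, and let $\Gamma_i\ge0$ be predictable bounded operators with $\E(e^{\ip x{Z_i}}|\cF_{i-1})\le e^{\ip x{\Gamma_ix}/2}$ for all $x$. For $\delta,u>0$,
\[
P\Big(\Big\|\sum_{i\le n}\Gamma_i\Big\|\le\delta,\ \ \Big\|\sum_{i\le n}Z_i\Big\|^2<\frac12\sum_{i\le n}\|Z_i\|^2-4\delta u\Big)\le e^{-u}.
\]
\end{lem}

\begin{proof}
By scaling, take $\delta=1$. By predictable stopping, assume $\sum_i\Gamma_i\le I$. Put $R_i=(I-\frac12\sum_{j\le i}\Gamma_j)^{-1}$, so that $I\le R_i\le2I$. The operator $F=\frac12R_i^{1/2}\Gamma_iR_i^{1/2}$ satisfies $0\le F\le I$ and $R_{i-1}=R_i^{1/2}(I+F)^{-1}R_i^{1/2}$. Since $I-(I+F)^{-1}\ge F/2$, we have $R_i-R_{i-1}\ge\frac14R_i\Gamma_iR_i$.

With $M_i=\sum_{j\le i}Z_j$ and $y_i=R_iM_{i-1}$, summing the increments of $\ip{M_i}{R_iM_i}$ gives
\[
2\|M_n\|^2\ge\sum_i\|Z_i\|^2+\zeta,\qquad\zeta=\sum_i\{2\ip{y_i}{Z_i}+\tfrac14\ip{y_i}{\Gamma_iy_i}\}.
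\]
The hypothesis, applied with the predictable vectors $-y_i/4$, gives $\E e^{-\zeta/8}\le1$. Hence $P(\zeta<-8u)\le e^{-u}$.
\end{proof}

For a non-negative operator $\Gamma$, put $[\Gamma]_k=\|\Gamma\|+k^{-1}\tr\Gamma$. Part (i) below uses the variational method of Catoni and Giulini (2017) and Zhivotovskiy (2021).

\begin{lem}\label{l2}
Assume (A1) and (A2). Let $\Lambda_1,\Lambda_2$ be non-random bounded operators into separable Hilbert spaces, and put $S=\sqrt n\Lambda_1N\Lambda_2^*$, $D'=\Lambda_1D\Lambda_1^*$ and $C'=\Lambda_2C\Lambda_2^*$. There are an integer $a\ge1$ and a constant $c$, depending only on $L$, such that for every integer $k\ge1$ each of the following holds with probability at least $1-c(e^{-k}+k^2/n)$.
\begin{itemize}
\item[(i)] $\|S\|^2\le ck[D']_k[C']_k$.
\item[(ii)] If $C'$ is the identity on a space of dimension at most $k$, $\tr D'=1$ and $\|D'\|\le1/(ak)$, then $\|Sv\|\ge\|v\|/4$ for all $v$ in that space.
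\item[(iii)] If $D'$ is the identity on a space of dimension at most $k$, $\tr C'=1$ and $\|C'\|\le1/(ak)$, then $\|S^*x\|\ge\|x\|/4$ for all $x$ in that space.
\end{itemize}
\end{lem}

\begin{proof}
Write $\vep_i'=\Lambda_1\vep_i$, $X_i'=\Lambda_2X_i$ and $\wh C'=\Lambda_2\wh C\Lambda_2^*$.

(i) By (\ref{m2}) and (\ref{m3}), $[\wh C']_k\le3[C']_k$ with probability at least $1-2Lk^2/n$. By (A2), for fixed $x,v$ and $\theta>0$, the variable
\[
f(x,v)=\theta\ip x{Sv}-\tfrac12L\theta^2\ip x{D'x}\ip v{\wh C'v}
\]
satisfies $\E e^{f(x,v)}\le1$. Restrict $x$ and $v$ to finite-dimensional subspaces, and let $\pi$ be the law $N(0,I/k)\times N(0,I/k)$. By Markov's inequality, $\int e^fd\pi\le e^k$ with probability at least $1-e^{-k}$.

The translate $\pi'$ of $\pi$ by a pair of unit vectors $(x_0,v_0)$ has Kullback--Leibler divergence $k$ from $\pi$. Jensen's inequality gives $\int fd\pi'\le k+\log\int e^fd\pi$. Therefore, simultaneously for all such pairs,
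\[
\theta\ip{x_0}{Sv_0}\le\tfrac12L\theta^2[D']_k[\wh C']_k+2k.
\]
Take $\theta^2=k/([D']_k[C']_k)$ and let the subspaces increase.

(ii) Put $\Theta=n^{-1}\sum_i\|\vep_i'\|^2X_i'\otimes X_i'$. By (A2), $\E(\|\vep_i'\|^4|\cF_{i-1})\le c$ and $\E\|X_i'\|^4\le ck^2$. As $\Theta-\wh C'$ is an average of martingale differences, $\E\|\Theta-\wh C'\|_\HS^2\le ck^2/n$. With (\ref{m2}), this shows that $\wh C'\le2I$ and $\Theta\ge I/2$ outside an event of probability $ck^2/n$.

For a unit vector $v$, apply Lemma \ref{l1} with $Z_i=n^{-1/2}\ip{X_i'}v\vep_i'$, $\delta=2L/(ak)$ and $u=ak/(64L)$. It gives $\|Sv\|^2\ge1/8$ outside a further event of probability $e^{-u}$. By (i), $\|S\|\le c_1$ with $c_1$ independent of $a$. Choose a net of the unit sphere with mesh $1/(10c_1)$ and at most $c_2^k$ points, and take $a$ so large that $c_2^ke^{-u}\le e^{-k}$. The claim follows because $8^{-1/2}-1/10>1/4$.

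(iii) Now use $Z_i=n^{-1/2}\ip{\vep_i'}xX_i'$, for which $\sum_i\Gamma_i=L\wh C'$, and $\Theta=n^{-1}\sum_i\|X_i'\|^2\vep_i'\otimes\vep_i'$. The difference $\Theta-(\tr\wh C')I$ is an average of martingale differences. As before, $\|\wh C'\|\le2/(ak)$ and $\Theta\ge I/2$ outside an event of probability $ca^2k^2/n$. The same net argument applies.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Let $\chi_j\perp\Phi$ be the eigenfunctions belonging to the positive $d_j$, and let $Q_m$ project onto the first $m$ of them. For $d_m>0$, define
\[
T_m=t_m^{-1/2}\sum_{j:\,d_j>0}\min\{1,(d_m/d_j)^{1/2}\}\,\chi_j\otimes\chi_j,\qquad\Xi_m=\sqrt n\,T_m\wh\Sigma=\sqrt n\,T_mN.
\]
The last equality holds because $T_mB=0$. The covariance of $T_m\vep_i$ has trace $1$ and norm $d_m/t_m\le1/m$. The weights are at most one, and equal one for $j>m$. Hence, almost surely,
\begin{equation}\label{xi}
\|(I-P_\Phi-Q_m)\wh\Sigma v\|^2\le\frac{t_m}n\|\Xi_mv\|^2\le\|\wh\Sigma v\|^2\qquad\text{for all }v.
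\end{equation}

Assume (A2). Let $k\ge1$, $m=ak$ and $\kappa'=\mu_{k+1}+k^{-1}\sum_{j>k}\mu_j$. Apply Lemma \ref{l2}(ii) with $\Lambda_2=C^{-1/2}P_k$ and Lemma \ref{l2}(i) with $\Lambda_2=I-P_k$, taking $\Lambda_1=T_m$ in both. With probability at least $1-c(e^{-k}+k^2/n)$,
\begin{equation}\label{two}
\|\Xi_mv\|\ge\tfrac14\|v\|_C\ \text{ for }v\in\ran P_k,\qquad\|\Xi_m(I-P_k)\|^2\le c\kappa'.
\end{equation}
Splitting $v$ into $P_kv$ and $(I-P_k)v$, and using (\ref{xi}), we obtain
\begin{equation}\label{key}
\|v\|_C^2\le c\{(n/t_m)\|\wh\Sigma v\|^2+\kappa'\|v\|^2\}\qquad\text{for all }v.
\end{equation}

Now take $k=\lfloor K/(2a+2)\rfloor$. If $k=0$, the assertions are vacuous for large $c_0$. Otherwise, $\wh\Sigma$ differs from $(I-P_\Phi-Q_m)\wh\Sigma(I-P_k)$ by an operator of rank at most $r+m+k\le K$. Thus (\ref{xi}) and (\ref{two}) give $\wh\lambda_{K+1}\le ct_m\kappa'/n$. If $Vv=0$, then $\|\wh\Sigma v\|^2\le\wh\lambda_{K+1}\|v\|^2$, and (\ref{key}) yields $\|v\|_C^2\le c\kappa'\|v\|^2$. The factor $t_m$ has cancelled. Since $\kappa'\le(2/k)\sum_{j>k/2}\mu_j$, part (ii) follows.

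Under (A1) alone, $\sqrt nN$ converges weakly in Hilbert--Schmidt norm to a Gaussian operator $S_\infty$ whose law depends only on $C$ and $D$. Indeed, its finite-dimensional projections converge by the central limit theorem for stationary ergodic martingale differences (Billingsley, 1961), and (\ref{m1}) bounds the remainder uniformly in $n$.

The model with independent Gaussian curves has the same limit and satisfies (A2) with $L=2$. The inequalities (\ref{two}) define a closed set of values of $\sqrt nN$, so the portmanteau theorem shows that $S_\infty$ lies in this set with probability at least $1-ce^{-k}$. The set defined by (\ref{two}) with constants $1/8$ and $2c$ contains an open neighbourhood of it. A second application of the portmanteau theorem, followed by the deterministic argument above, proves (i).

For (iii), put $H=H_{\kappa_K}$ and $\beta_{jk}=\ip{\wh\varphi_j}{H\wh\psi_k}$. Then (\ref{new}) holds with $\rho_j=\ip{\wh\varphi_j}{(B-UHV)X}$, and
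\[
\sum_j\E(\rho_j^2\,|\,\text{sample})=\|U(B-HV)C^{1/2}\|_\HS^2+\|(I-U)BC^{1/2}\|_\HS^2.
\]
We bound the first term as in the analysis of Nystr\"om regression by Rudi et al.\ (2015). On $\mathcal E_K$ we have $\|C^{1/2}(I-V)C^{1/2}\|\le\kappa_K$, so
\[
\|H(I-V)C^{1/2}\|_\HS\le\kappa_K\|BC^{1/2}(C+\kappa_K)^{-1}\|_\HS=b(\kappa_K).
\]
Hence the first term is at most $4b^2(\kappa_K)$. For the second, Weyl's inequality gives $\|(I-U)\Sigma\|\le\wh\lambda_{q+1}^{1/2}+\|\wh\Sigma-\Sigma\|\le2\|\wh\Sigma-\Sigma\|$. Therefore
\begin{equation}\label{resp}
\|(I-U)P_\Phi\|\le2\lambda_r^{-1/2}\|\wh\Sigma-\Sigma\|,
\end{equation}
which completes the proof.\qed

\subsection{The span of the estimated singular functions}

From now on, (A1)--(A3) hold and $K$ is large. Put
\[
\kappa=\mu_K,\qquad b=b(\kappa),\qquad|v|_k^2=\|v\|_C^2+\mu_k\|v\|^2,\qquad G_k=(C+\mu_k)^{-1/2}.
\]
Then $\tr(G_kCG_k)\le ck$ and $b\ge\kappa/c$. Call an event \emph{typical} if its complement has probability $O(K^{-1}+K^2/n)$. The implied constant may depend on the auxiliary numbers $\delta,J,J_0$ below, but $c$ does not depend on them until they have been fixed.

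For any fixed $\delta>0$ and any $k=O(K)$, the following are typical by (\ref{m1})--(\ref{m3}) and Markov's inequality:
\begin{gather}
\|G_K(\wh C-C)G_K\|\le\delta,\qquad\|(\wh\Sigma-\Sigma)G_k\|\le\delta,\label{b1}\\
\|\wh\Sigma-\Sigma\|^2+\|\wh C-C\|_\HS^2\le\delta K/n,\qquad\|(B-H_\kappa)\wh C^{1/2}\|_\HS^2\le2b^2.\label{b2}
\end{gather}
By Lemma \ref{l2}(i) and Theorem \ref{t1}(ii), so are
\begin{gather}
\|Nv\|\le c(K/n)^{1/2}|v|_K\quad\text{for all }v,\label{b3}\\
\|(I-V)C^{1/2}\|^2\le c\kappa.\label{v1}
\end{gather}
The last bound implies
\begin{equation}\label{v1b}
|(I-V)h|_K\le c\kappa\|C^{-1/2}h\|\qquad\text{for }h\in\ran C^{1/2}.
\end{equation}

Next take $k=K$ in (\ref{two}) and (\ref{key}). By (\ref{xi}) and the min--max principle, $\wh\lambda_K\ge\kappa t_{aK}/(16n)$. Inserting this into (\ref{key}) and using $\|\wh\Sigma Vz\|\le\|\wh\Sigma z\|$ gives, typically,
\begin{equation}\label{v0}
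|Vz|_K^2\le c(n/t_{aK})\|\wh\Sigma z\|^2\qquad\text{for all }z.
\end{equation}

Define
\[
A=P_\Phi\wh\Sigma,\quad\Omega_m=\sqrt{n/m}\sum_{j\le m}d_j^{-1/2}(\chi_j\otimes\chi_j)N,\quad\nu_m(y)=\|Ay\|+\|\Omega_my\|+\|\Xi_my\|.
\]
Let $J,J_0$ be fixed positive integers and $m=J_0aK$. Apply Lemma \ref{l2}(i) to $\Omega_m$ and $\Xi_m$, with $k=m$ and $\Lambda_2=G_{Jm}$. Together with (\ref{b1}) and $\|\Sigma y\|\le c\|y\|_C$, this gives, typically,
\begin{equation}\label{nu}
\nu_m(y)\le c\sqrt J\,|y|_{Jm}\qquad\text{for all }y.
\end{equation}

The next lemma corrects any curve so that it is annihilated by the signal rows and the largest noise rows of $\wh\Sigma$.

\begin{lem}\label{l3}
Let $m=J_0aK$ and $\ell=am+2r$, and fix $\delta>0$. Typically, every $y$ can be written as $y=z+f+w$, with $f\in\Psi$ and $w\in\ran P_\ell\cap\ker B$, such that
\[
\|f\|+\|w\|_C\le c\nu_m(y),\qquad|Vz|_K\le c(t_m/t_{aK})^{1/2}\nu_m(y).
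\]
If $\Sigma y=0$, then also $\|f\|\le c\delta|y|_m$.
\end{lem}

\begin{proof}
We may take $\delta$ small. Choose a non-random subspace $\cW$ of $\ran P_\ell\cap\ker B\cap\ker\Sigma$ of dimension $am$, and equip it with $\|\cdot\|_C$. On $\cW$ we have $|w|_m\le c\|w\|_C$.

Let $w_1,\dots,w_{am}$ be an orthonormal basis of $\cW$ for this norm. Apply Lemma \ref{l2}(iii) with $k=m$ to the vectors $(d_j^{-1/2}\ip{\vep_i}{\chi_j})_{j\le m}$ and $(am)^{-1/2}(\ip{X_i}{w_l})_{l\le am}$. It shows that $\Omega_m:\cW\to\ran Q_m$ has a right inverse of norm at most $4$. By (\ref{b1}) applied with $k=m$, the map $A:\Psi\to\Phi$ has an inverse $A^-$ of norm at most $2\lambda_r^{-1/2}$.

For $w\in\cW$, (\ref{b1}) gives $\|Aw\|\le c\delta\|w\|_C$. Also $\|\Omega_m\|\le c$ by (\ref{nu}) with $J=1$. Thus $\Omega_m(I-A^-A):\cW\to\ran Q_m$ has a right inverse of norm at most $8$. Use it to solve
\[
\Omega_m(I-A^-A)w=\Omega_m(I-A^-A)y,
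\]
and put $f=A^-A(y-w)$ and $z=y-f-w$. Then $Az=0$, $\Omega_mz=0$, $\|w\|_C\le c\nu_m(y)$ and $\|f\|\le c\|Ay\|+c\delta\|w\|_C$.

Since $(P_\Phi+Q_m)\wh\Sigma z=0$, (\ref{xi}) and (\ref{v0}) give $|Vz|_K\le c(t_m/t_{aK})^{1/2}\|\Xi_mz\|$. Moreover $\|\Xi_mz\|\le\|\Xi_my\|+c|f+w|_m\le c\nu_m(y)$. Finally, if $\Sigma y=0$, then $\|Ay\|\le\delta|y|_m$ by (\ref{b1}), and $\|w\|_C\le c|y|_m$ by (\ref{nu}).
\end{proof}

\begin{lem}\label{l4}
Typically,
\begin{equation}\label{v2}
|v|_K\le c\|v\|_C\qquad\text{for all }v\in\ran V.
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma \ref{l3} to $y=v$ with $J_0=1$. Then $v=Vz+V(f+w)$, and $\kappa\|w\|^2\le(\kappa/\mu_\ell)\|w\|_C^2\le c\|w\|_C^2$. By (\ref{nu}) and (A3),
\[
\kappa\|v\|^2\le c\nu_m(v)^2\le cJ\|v\|_C^2+cJ^{1-\alpha}\kappa\|v\|^2.
\]
As $\alpha>1$, we can fix $J$ with $cJ^{1-\alpha}\le1/2$.
\end{proof}

For a unit vector $x$, we shall write $\beta=B^*x$ and $h=H_\kappa^*x$. Directly from the definitions,
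\begin{equation}\label{ridge}
\|\beta-h\|_C=\kappa\|C^{-1/2}h\|\le b.
\end{equation}

\begin{lem}\label{l5}
Under (A4), there is a unit vector $x\in\Phi$ such that, typically,
\begin{equation}\label{v3}
\inf_{v\in\ran V}\|B^*x-v\|_C\ge b/c.
\end{equation}
\end{lem}

\begin{proof}
We first construct non-random $x$ and $y$ with
\begin{equation}\label{cert}
\Sigma y=0,\qquad\ip y\beta\ge b^2/c,\qquad|y|_K\le c\kappa b,\qquad\|C^{-1/2}y\|\le cb.
\end{equation}
Note that $\|C^{-1/2}f\|\le c\|f\|$ on the finite-dimensional space $\Psi\subset\ran C$.

Suppose that $b\ge M\kappa$, where $M$ is a large constant. Choose $x$ among $\varphi_1,\dots,\varphi_r$ with $\|\beta-h\|_C^2\ge b^2/r$, and put $y_0=\kappa^2C(C+\kappa)^{-2}\beta$. Expansion in the basis $\{e_k\}$ gives
\[
\ip{y_0}\beta\ge b^2/r,\qquad|y_0|_K\le\kappa b,\qquad\|C^{-1/2}y_0\|\le b.
\]
Also $\|P_\Psi y_0\|\le\lambda_r^{-1/2}\|BCy_0\|\le c\kappa^2$. So $y=(I-P_\Psi)y_0$ satisfies (\ref{cert}) if $M$ is large enough.

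Suppose instead that $b<M\kappa$, so that $b\asymp\kappa$. Since $C\Psi\ne\Psi$, the space $B^*\Phi$ is not contained in $\Psi$, and so $B(I-P_\Psi)\ne0$. As $\ran C$ is dense and contains $\Psi$, there is a fixed $y_*\in\ran C$ with $y_*\perp\Psi$ and $By_*\ne0$. Then $x=By_*/\|By_*\|$ and $y=\kappa^2y_*$ satisfy (\ref{cert}).

Decompose $y$ by Lemma \ref{l3}, noting that $\nu_m(y)\le c|y|_K\le c\kappa b$. We have $\ip w\beta=0$ and $\|f\|\le c\delta\kappa b\le c\delta b^2$. Hence, for small $\delta$,
\[
\ip z\beta\ge b^2/c_1,\qquad|Vz|_K\le c(t_m/t_{aK})^{1/2}\kappa b,\qquad\|C^{-1/2}z\|\le c(1+\kappa/\mu_\ell)b,
\]
with $c_1$ independent of $J_0$.

Let $v$ attain the infimum in (\ref{v3}). By (\ref{v1b}) and (\ref{ridge}), $\|\beta-v\|_C\le\|\beta-Vh\|_C\le cb$. Then (\ref{v2}) gives $|v-Vh|_K\le cb$, and so $|v-h|_K\le cb$. It follows that
\[
\|G_Kv\|\le\|C^{-1/2}h\|+\kappa^{-1}|v-h|_K\le cb/\kappa.
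\]
Therefore
\[
|\ip zv|=|\ip{Vz}v|\le|Vz|_K\|G_Kv\|\le c(t_m/t_{aK})^{1/2}b^2.
\]
By (A4), we can fix $J_0$ so that this is at most $b^2/(2c_1)$ for all large $K$. Then $b^2/(2c_1)\le\ip z{\beta-v}\le\|C^{-1/2}z\|\,\|\beta-v\|_C$, and $\kappa/\mu_\ell$ is bounded. This proves (\ref{v3}).
\end{proof}

\subsection{Proofs of Theorem \ref{t2} and Corollary \ref{c1}}

We work on the typical events above and on $\{r\le q\le\bar q\}$.

\emph{Least squares.} Let $\cV$ be any finite-dimensional subspace, possibly random, on which $|v|_K\le c\|v\|_C$. By (\ref{b1}), the norms $\|\cdot\|_C$, $\|\cdot\|_{\wh C}$ and $|\cdot|_K$ are uniformly equivalent on $\cV$. Let $\wt B$ be the least squares coefficient of $Y_i$ on the projection of $X_i$ onto $\cV$. For a unit vector $x$, the curve $\wt\beta=\wt B^*x\in\cV$ satisfies
\begin{equation}\label{normal}
\ip{\wh C(\wt\beta-\beta)}v=\ip x{Nv}\qquad\text{for all }v\in\cV.
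\end{equation}
For $v_0\in\cV$, put $e(v_0)=\|\beta-v_0\|_C+\|\beta-v_0\|_{\wh C}$. Taking $v=\wt\beta-v_0$ in (\ref{normal}) and using (\ref{b3}) gives
\begin{equation}\label{ls}
\|\wt\beta-\beta\|_C\le c\{e(v_0)+(K/n)^{1/2}\}.
\end{equation}
Apply this to $x=\wh\varphi_1,\dots,\wh\varphi_q$, and use (\ref{resp}) and (\ref{b2}). We obtain
\begin{equation}\label{risk}
\cR(U\wt B)\le c\Big\{\sup_{\|x\|=1}\inf_{v_0\in\cV}e(v_0)^2+K/n\Big\}.
\end{equation}

\emph{Upper bound.} By Lemma \ref{l4}, we may take $\cV=\ran V$, for which $U\wt B=\wh B_K$. With $v_0=Vh$, the bounds (\ref{b1}), (\ref{b2}), (\ref{v1b}) and (\ref{ridge}) give $e(v_0)\le cb$. Hence $\cR(\wh B_K)\le c(b^2+K/n)$. All constants used so far, apart from those in Lemma \ref{l5}, depend only on the quantities listed in the theorem.

\emph{Lower bound.} Since $\ran\wh B_K^*\subset\ran V$, Lemma \ref{l5} gives $\cR(\wh B_K)\ge b^2/c$.

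For the term $K/n$, fix a unit vector $x\in\Phi$ with $\ip x{Dx}>0$ and put $g=\sqrt nN^*x$. Let $k=a\lfloor\theta K/a\rfloor$, where $\theta\in(0,1)$ is a constant to be chosen. Lemma \ref{l2}(iii), with $k/a$ in place of $k$, shows that typically
\[
\zeta:=\|C^{-1/2}P_kg\|\ge\{k\ip x{Dx}\}^{1/2}/4.
\]
The curve $y=C^{-1}P_kg$ satisfies $\ip gy=\zeta^2$, $|y|_K\le\sqrt2\zeta$ and $\|C^{-1/2}y\|\le\zeta/\mu_k$. By (\ref{v1b}), $|(I-V)y|_K\le c\theta^\alpha\zeta$, and by (\ref{b3}),
\[
|\ip g{(I-V)y}|\le c\sqrt K\theta^\alpha\zeta\le c\theta^{\alpha-1/2}\zeta^2.
\]
Fix $\theta$ so small that $\ip g{Vy}\ge\zeta^2/2$. As $|Vy|_K\le c\zeta$, equation (\ref{normal}) with $v=Vy$ gives
\[
(K/n)^{1/2}\le c\|\wt\beta-\beta\|_{\wh C}\le c(\|\wt\beta-\beta\|_C+b).
\]
The second inequality follows by inserting $Vh$ and using the equivalence of norms on $\ran V$.

Now $\wt\beta-\beta=(\wh B_K-B)^*x+\wt B^*(I-U)x$, and $\|\wt BC^{1/2}\|\le c$ by (\ref{ls}). Thus (\ref{resp}) and (\ref{b2}) yield
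\[
\|\wt\beta-\beta\|_C\le\cR(\wh B_K)^{1/2}+c(\delta K/n)^{1/2}.
\]
For small $\delta$ we conclude that $K/n\le c\{\cR(\wh B_K)+b^2\}\le c\cR(\wh B_K)$.

\emph{Uniformity in $K$.} In this subsection we have used $V$ only through (\ref{v1}), (\ref{v2}) and (\ref{v3}). The first passes to larger subspaces and the other two pass to smaller ones. So, if they hold at levels $K/2$ and $K$, they hold at every level $K'\in[K/2,K]$. Also $\mu_{K'}\asymp\mu_K$ and $b(\mu_{K'})\asymp b(\mu_K)$, since $b(\kappa)$ increases and $b(\kappa)/\kappa$ decreases in $\kappa$. It therefore suffices to intersect the typical events over the powers of two in $[K_-/2,2K_+]$. Their failure probabilities sum to $O(1/K_-+K_+^2/n)=o(1)$. This proves Theorem \ref{t2}.

\emph{The corollary.} For every large $K'$, Lemma \ref{l5} gives $\min_{K\le K'}\cR(\wh B_K)\ge\mu_{K'}^2/c$ with probability $1-O(1/K'+K'^2/n)$. Taking $K'$ fixed and large proves the first assertion. For the second, take $K'=K_-=\lceil n^{1/(2\alpha+1)}\rceil$, and use the lower bound $c'K/n$ for $K_-\le K\le K_+$.\qed

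\subsection{Proofs of Theorem \ref{t3} and Propositions \ref{p1} and \ref{p2}}

\emph{Proof of Theorem \ref{t3}.} Put $\cV=\wh C^p\ran V$. By (\ref{v2}) and (\ref{b1}), $\ip v{\wh Cv}\ge\kappa\|v\|^2/c$ on $\ran V$. Applying $\wh C^p$ cannot decrease the Rayleigh quotient of $\wh C$, by Chebyshev's association inequality. So the same bound holds on $\cV$, and (\ref{b1}) gives $|v|_K\le c\|v\|_C$ there. Hence (\ref{risk}) applies.

We claim that, for every $g$,
\begin{equation}\label{power}
\inf_{v_0\in\cV}|g-v_0|_K\le c\kappa^{p+1}\|(\wh C+\kappa)^{-p-1/2}g\|.
\end{equation}
By (\ref{v1}) and (\ref{b1}), $\|(I-V)\wh C^{1/2}\|^2\le c\kappa$. Let $\wh P$ be the spectral projection of $\wh C$ on $[M\kappa,\infty)$, with the constant $M\ge1$ so large that $\|(I-V)\wh P\|^2\le1/2$. Then $\wh PV\wh P$ is invertible on $\ran\wh P$. Put
\[
u=\wh C^{-p}\wh Pg,\qquad u'=(\wh PV\wh P)^{-1}u,\qquad v=Vu'.
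\]
We have $\wh Pv=u$ and $u'=u+\wh P(I-V)u'$, whence $\|(I-V)u'\|\le2\|(I-V)u\|$. Consequently
\[
\|(I-\wh P)v\|\le\|(I-V)u'\|\le c\sqrt\kappa\,\|\wh C^{-p-1/2}\wh Pg\|.
\]
The difference $g-\wh C^pv=(I-\wh P)g-\wh C^p(I-\wh P)v$ thus has norm at most $c\kappa^{p+1/2}\|(\wh C+\kappa)^{-p-1/2}g\|$. It lies in $\ran(I-\wh P)$, where $|\cdot|_K\le c\sqrt\kappa\|\cdot\|$ by (\ref{b1}). This proves (\ref{power}).

If $s\le1/2$, take $g=h$. The right side of (\ref{power}) is at most $c\kappa\|G_Kh\|\le cb$, and $b\le R\kappa^{s+1/2}$. By (\ref{b1}), (\ref{b2}) and (\ref{ridge}), $\inf e(v_0)\le c\kappa^{s+1/2}$.

If $1/2<s\le p+1/2$, write $\beta=C^sw$ with $\|w\|\le R$, and take $g=\wh C^sw$. The right side of (\ref{power}) is again at most $c\kappa^{s+1/2}$. On bounded subsets of $[0,\infty)$, we have $\max(t,t')^{1/2}|t^s-t'^s|\le c|t-t'|$. Expanding in the eigenbases of $C$ and $\wh C$ therefore gives
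\[
\|C^{1/2}(C^s-\wh C^s)\|_\HS+\|\wh C^{1/2}(C^s-\wh C^s)\|_\HS\le c\|C-\wh C\|_\HS.
\]
By (\ref{b2}), $\inf e(v_0)\le c\{\kappa^{s+1/2}+(K/n)^{1/2}\}$. In both cases (\ref{risk}) gives the result. Uniformity in $K$ follows as before.\qed

\medskip
\emph{Proof of Proposition \ref{p1}.} Let $x_1,\dots,x_r$ be leading eigenfunctions of $D$. Put $B_0=\rho\sum_{j\le r}x_j\otimes e_j$, where $\rho>0$ is such that $\|B_0C^{-s}\|_\HS\le R/2$, and let $\lambda_*\le\rho^2\mu_r^2$. For $K\asymp n^{1/\{\alpha(1+2s)+1\}}$ and $\sigma\in\{0,1\}^K$, define
\[
B_\sigma=B_0+\delta n^{-1/2}\,x_1\otimes\sum_{k=1}^K\sigma_k\mu_{K+k}^{-1/2}e_{K+k}.
\]
For small fixed $\delta$ and large $n$, all these operators belong to $\mathcal B$. The Kullback--Leibler divergence between any two of the sample laws is at most $\delta^2K/(2\|D\|)$. By the Varshamov--Gilbert bound, at least $2^{K/8}$ of the $\sigma$ differ pairwise in at least $K/8$ places. The corresponding operators are at squared prediction distance at least $\delta^2K/(8n)\asymp\omega_n$ from each other. Fano's inequality completes the proof when $\delta$ is small; see Lemma 2.9 and Theorem 2.5 of Tsybakov (2009).\qed

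\medskip
\emph{Proof of Proposition \ref{p2}.} Drop the superscript $(p)$, and let $K_*$ minimise $\Delta_K+K/n$. The regressor spaces are nested. So the difference between the mean residual sums of squares at $K_*$ and $\wh K$ has absolute value
\[
Z=\|(\wh B_{\wh K}-\wh B_{K_*})\wh C^{1/2}\|_\HS^2.
\]
By the equivalence of norms on the largest regressor space, $Z\asymp\|(\wh B_{\wh K}-\wh B_{K_*})C^{1/2}\|_\HS^2$.

If $\wh K\le K_*$, then $IC(\wh K)\le IC(K_*)$ gives $Z\le\tau K_*/n$, and the triangle inequality proves the claim. If $\wh K>K_*$, the uniform risk bound and the monotonicity of $\Delta_K$ give
\[
\tau(\wh K-K_*)/n\le Z\le c_1(\Delta_{K_*}+\wh K/n).
\]
For $\tau\ge\tau_0=\max(1,2c_1)$, this implies $\wh K/n\le2K_*/n+\Delta_{K_*}$. The risk bound at $\wh K$ now proves the claim.\qed

\end{document}
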